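# Smooth Monotone Reformulations of Strongly Monotone Nonsmooth Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We ask when a nonsmooth variational inequality is a smooth monotone one in more variables. For every Lipschitzian, strongly monotone function $F$ on $R^n$, we construct a continuously differentiable, strictly monotone function $H$ on $R^{3n}$ such that VI$(K,F)$ is equivalent to VI$(K\times R^{2n},H)$ for every closed convex set $K$. We then determine when $H$ can be strongly monotone, if any finite number of free and nonnegative variables may be added. For a continuous $F$ near a compact convex set, this is possible exactly when $F$ is piecewise smooth with positive definite generalized Jacobians. The proof also shows that a piecewise $C^1$ function is, on compact sets, a max–min of finitely many $C^1$ functions.

## 1. INTRODUCTION

Let $K\subseteq R^n$ be nonempty, closed, and convex. The variational inequality VI$(K,F)$ asks for $x\in K$ with

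$$(y-x)^TF(x)\ge 0,\qquad \forall y\in K.$$

We call it *smooth* if $F$ is continuously differentiable.

Jiang and Qi [6] studied this problem for locally Lipschitzian $F$. They characterized strong monotonicity by generalized Jacobians. They also extended the Newton method of Josephy [7] to semismooth functions whose generalized Jacobians are positive definite. In their Remark 4.1 they added variables to obtain a more tractable problem, and observed that strong monotonicity can be lost in doing so. This suggests two questions. Can the nonsmoothness of $F$ itself be removed by adding variables? If so, how much monotonicity can be kept?

Piecewise affine equations can be rewritten as linear complementarity problems [4, 5], but these reformulations are not designed to preserve monotonicity. In the other direction, eliminating variables from a monotone problem leaves a monotone problem. Facts of this kind underlie the representations of Juditsky and Nemirovski [8] and the equilibrium networks of [14]; see [12] for a related approximation theorem. For gradients, elimination is partial minimization, and Kiselman [9] showed that it can destroy the $C^2$ property of a convex function. To our knowledge, it has not been determined which nonsmooth functions arise exactly from smooth monotone ones.

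We answer both questions under the positive definiteness hypothesis of [6].

First, nonsmoothness can always be removed at the price of replacing strong monotonicity by strict monotonicity. For every Lipschitzian, strongly monotone $F$, it suffices to add $2n$ free variables (Theorem 3.1). Neither semismoothness nor directional differentiability is needed. In particular, every strongly convex function with a Lipschitzian gradient is a partial minimum of a convex $C^2$ function.

Second, near a compact convex set, strong monotonicity can be kept if and only if $F$ is piecewise smooth (Theorem 5.1). Here free and nonnegative variables are added, and we give no bound on their number. Nothing is assumed about the shape of the pieces or the way in which they meet.

Section 2 contains definitions and known results. Section 3 treats Lipschitzian functions. Section 4 gives a max–min representation of piecewise smooth functions, which is used in Section 5 to construct strongly monotone reformulations. In Section 6 we show that Newton's method for these reformulations has a radius of convergence independent of $K$. The method of [6] does not have this property.

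## 2. PRELIMINARY RESULTS

Norms are Euclidean, and positive definite matrices need not be symmetric. When two points are under discussion, $\Delta$ denotes the difference of the values of a quantity at these points. Thus $F$ is *strictly monotone* if $\Delta x^T\Delta F>0$ for $\Delta x\neq0$, and *strongly monotone* with modulus $\alpha>0$ if $\Delta x^T\Delta F\ge\alpha\|\Delta x\|^2$. Clarke's generalized Jacobian is denoted by $\partial F$.

A continuous function $F$ is *piecewise smooth*, or $PC^1$, if near each point there are finitely many $C^1$ functions $F_k$ with $F(x)\in\{F_1(x),\dots,F_m(x)\}$. It is $PC^{1,1}$ if the $F_k$ can be chosen $C^{1,1}$, that is, with locally Lipschitzian derivatives. A *piecewise affine* function is continuous and has finitely many affine pieces. Every $PC^1$ function is locally Lipschitzian, and every real piecewise affine function on $R^d$ is a max–min of affine functions [15].

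**DEFINITION 2.1.** Let $C=R^l\times R^m_+$. A function $H=(H_1,H_2)$ from $R^n\times R^{l+m}$ to itself is a *lift* of $F$ on a set $\Omega$ if, for every $x\in\Omega$, the problem VI$(C,H_2(x,\cdot))$ has a unique solution $z(x)$, and

$$F(x)=H_1(x,z(x)).$$

Smoothness and monotonicity of a lift always refer to the whole space.

A variational inequality over a product splits into one for each factor. Hence, for every closed convex $K\subseteq\Omega$ and every $q\in R^n$,

$$(x,z)\text{ solves VI}(K\times C,H-(q,0))\iff x\text{ solves VI}(K,F-q)\text{ and }z=z(x).\tag{1}$$

So one lift serves for all $K$ and $q$. If $H$ is strictly monotone, the uniqueness of $z(x)$ is automatic.

The first proposition follows from Proposition 2.3 and Lemma 2.1 of [6] by compactness.

**PROPOSITION 2.1** [6]. *Let $F$ be locally Lipschitzian near a compact convex set $X$. Then $F$ is strongly monotone on a neighbourhood of $X$ if and only if all $V\in\partial F(x)$, $x\in X$, are positive definite.*

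**PROPOSITION 2.2** [16, Chap. VI]. *Let $A\subseteq R^n$ be nonempty and closed, and let $d=\operatorname{dist}(\cdot,A)$. There is a function $r$ with $d\le r\le cd$ which, outside $A$, is $C^\infty$ and satisfies $\|\nabla r\|\le c$ and $\|\nabla^2r\|\le c/d$. The constant $c$ depends only on $n$.*

We also need the folding theorem of Zalgaller [18], Krat [10], and Akopyan [2]. The form below is [11, Theorem 2.6], applied to a constant map.

**PROPOSITION 2.3.** *Let each simplex of a finite simplicial complex $Y$ carry a Euclidean metric, the metrics agreeing on common faces. For every $\varepsilon>0$ there is a map $\varphi$ from $Y$ into a Euclidean space, with $\|\varphi\|<\varepsilon$, which is affine and distance preserving on each simplex of some subdivision of $Y$.*

## 3. SMOOTH LIFTS OF LIPSCHITZIAN FUNCTIONS

We first move the nonsmoothness of $F$ into auxiliary variables. We then change these variables so that the derivatives with respect to them vanish on the graph of $z(\cdot)$. This requires functions which vary along a connected set of critical points, as in the example of Whitney [17]. We obtain them by repeated corrugation, in the manner of Nash [13].

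Identify $R^{2n}$ with $\mathbb C^n$, and let $E:R^n\to R^{2n}$ be the inclusion of the real vectors.

**LEMMA 3.1.** *There is $c>0$ such that, for all small $a>0$, there is a $C^\infty$ diffeomorphism $T^a$ of $R^{2n}$ with the following properties:*

(a) *$T^a-\mathrm{id}$ and its first and second derivatives are bounded by $ca$;*

(b) *$\|\nabla T^a(v)\|\le1-a^2/5$ whenever $T^a(v)\in ER^n$.*

*Proof.* We may act on each complex coordinate separately, so let $n=1$. The mean of $e^{ia\cos t}$ over a period is a real number $J=1-a^2/4+O(a^4)$. Let

$$\gamma(t)=J^{-1}\int_0^te^{ia\cos\tau}\,d\tau .$$

Then $\gamma(t)-t$ is periodic and is $O(a)$ together with its first three derivatives. Fix a $C^\infty$ function $\chi$ with compact support which equals 1 near 0, and put

$$S(t+i\nu)=t+i\nu+\chi(\nu)\,[\gamma(t)-t+i\nu(\gamma'(t)-1)].$$

The function $S-\mathrm{id}$ and its first two derivatives are uniformly $O(a)$. So $S$ is a diffeomorphism for small $a$, and $T^a=S^{-1}$ satisfies (a). At a real point $t$, the derivative of $S$ is multiplication by $\gamma'(t)$, whose modulus is $1/J$. This gives (b). Q.E.D.

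**THEOREM 3.1.** *Let $F:R^n\to R^n$ be Lipschitzian and strongly monotone. Then $F$ has a smooth, strictly monotone lift $H:R^{3n}\to R^{3n}$ on $R^n$, with $C=R^{2n}$. If $F=\nabla f$, one can take $H=\nabla h$, where $h$ is a strictly convex $C^2$ function and $f(x)=\min_zh(x,z)$.*

*Proof.* Let $L$ and $\alpha$ be a Lipschitz constant and a modulus of $F$. All constants in $O(\cdot)$ depend only on $n,\alpha,L$. Let $a_j=a_0/\sqrt{j+1}$, where $a_0>0$ is sufficiently small in terms of $n,\alpha,L$.

*Step 1: changes of variables.* We define numbers $\lambda_j>0$ and diffeomorphisms $\Psi_j$ of $R^{2n}$ recursively, with

$$\Psi_0=\mathrm{id},\qquad T_j(v)=\lambda_jT^{a_j}(v/\lambda_j),\qquad \Psi_{j+1}=T_j\circ\Psi_j.$$

Given $\Psi_j$, let $\ell_j\ge1$ be a Lipschitz constant of $\Psi_j^{-1}$, and choose $\lambda_j$ so that

$$\lambda_j\ell_j^2\,(1+\sup\|\nabla^2\Psi_j\|)\le a_j.\tag{2}$$

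For $j\ge1$ we also require that $\lambda_j\le\lambda_{j-1}/4$ and that

$$\|\nabla T_{j-1}(v)\|\le1-a_{j-1}^2/10\quad\text{if }\operatorname{dist}(T_{j-1}(v),ER^n)\le2\lambda_j.\tag{3}$$

By Lemma 3.1, these conditions hold for all small $\lambda_j$.

Let $\beta=2L^2/\alpha$ and $\xi(x)=x-F(x)/\beta$. Since $L/\beta\le1/2$, the function $\xi$ is a bijection of $R^n$, and both $\xi$ and $\xi^{-1}$ are 2-Lipschitzian. Put

$$\rho(x,v)=\|v-E\xi(x)\|,\qquad U_j=\{(x,z):\rho(x,\Psi_j(z))\le2\lambda_j\}.$$

On $U_{j+1}$ we have

$$\rho(x,\Psi_j(z))\le2\lambda_{j+1}+ca_j\lambda_j<\lambda_j.\tag{4}$$

Thus the sets $U_j$ decrease. By (3) and $\sum a_j^2=\infty$,

$$\|\nabla\Psi_j(z)\|\le\varepsilon_j:=\prod_{i<j}(1-a_i^2/10)\quad\text{on }U_j,\qquad\varepsilon_j\to0.\tag{5}$$

For fixed $x$, the set $\{z:(x,z)\in U_j\}$ is nonempty and compact, and its diameter is at most $4\lambda_j\ell_j\le4a_j$. Hence $U=\bigcap_jU_j$ is the graph of a function $z(\cdot)$ on $R^n$.

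*Step 2: a model.* The function $G=F\circ\xi^{-1}$ is Lipschitzian. It is strongly monotone because $\Delta\xi^T\Delta F\ge(\alpha/2)\|\Delta x\|^2$. Let $G_j$ be its convolution with an even $C^\infty$ probability density supported in the ball of radius $a_j\lambda_j$. Define

$$M_j(x,v)=\big(\beta(x-E^Tv),\ \beta(v-Ex)+EG_j(E^Tv)\big).$$

The matrix $\nabla M_j$ is $O(1)$, and its upper left block is $\beta I$. Its quadratic form at $(d,e)$ is

$$\beta\|e-Ed\|^2+(E^Te)^T\nabla G_j\,(E^Te)\ge2\mu\|(d,e)\|^2,$$

where $\mu>0$ depends only on $\alpha$ and $L$. Evaluating $M_j$ at $v=E\xi(x)$, we find

$$M_j(x,v)=(F(x),0)+O(\rho(x,v)+a_j\lambda_j).\tag{6}$$

*Step 3: gluing.* For a diffeomorphism $\Psi$ of $R^{2n}$ and a function $M=(M^{(1)},M^{(2)})$, write

$$\Psi^*M(x,z)=\big(M^{(1)}(x,\Psi(z)),\ \nabla\Psi(z)^TM^{(2)}(x,\Psi(z))\big).$$

Then $(T\circ\Psi)^*=\Psi^*T^*$. With $P=\operatorname{diag}(I,\nabla\Psi)$, we have

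$$\nabla(\Psi^*M)=P^T\,\nabla M\,P+\operatorname{diag}\Big(0,\sum_iM^{(2)}_i\nabla^2\Psi_i\Big),\tag{7}$$

where $i$ runs over the components.

Let $M_j'=T_j^*M_{j+1}$. We have $T_j-\mathrm{id}=O(a_j\lambda_j)$, $\nabla T_j-I=O(a_j)$, and $\nabla^2T_j=O(a_j/\lambda_j)$. Also $M_{j+1}-M_j=O(a_j\lambda_j)$. By (6) and (7), on the set $\{\rho\le2\lambda_j\}$,

$$M_j'-M_j=O(a_j\lambda_j),\qquad\nabla M_j'(x,v)=\nabla M_{j+1}(x,T_j(v))+O(a_j).\tag{8}$$

Let $\kappa_j$ be the indicator function of $\{\rho\le3\lambda_j/2\}$, mollified at radius $\lambda_j/10$. It equals 1 on $\{\rho\le\lambda_j\}$ and vanishes near $\{\rho\ge2\lambda_j\}$. Its first and second derivatives are $O(\lambda_j^{-1})$ and $O(\lambda_j^{-2})$. Put

$$N_j=M_j+\kappa_j(M_j'-M_j).\tag{9}$$

By (8), on $\{\rho\le2\lambda_j\}$ the matrix $\nabla N_j$ differs by $O(a_j)$ from a convex combination of Jacobians of $M_j$ and $M_{j+1}$. So on this set $\nabla N_j=O(1)$, its quadratic form is at least $\mu\|\cdot\|^2$, and its upper left block is $\beta I+O(a_j)$. Moreover $N_j=(F(x),0)+O(\lambda_j)$ there.

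Let $H^0=M_0$. Let $H^{j+1}=\Psi_j^*N_j$ on $U_j$, and $H^{j+1}=H^j$ elsewhere. By (4) and induction, $H^j$ is $C^\infty$ and equals $\Psi_j^*M_j$ near $U_j$. By (2), (5), and (7), the following estimates hold on $U_j$:

$$u^T\nabla H^{j+1}u\ge(\mu-O(a_j))\,\ell_j^{-2}\|u\|^2>0\qquad(u\ne0),\tag{10}$$

$$H^{j+1}=(F(x),0)+O(\lambda_j),\qquad\nabla H^{j+1}=\operatorname{diag}(\beta I,0)+O(a_j+\varepsilon_j).\tag{11}$$

*Step 4: the limit.* The sets $U_j$ and the error bounds in (11) decrease with $j$. Hence (11) holds on $U_j$ for every $H^k$ with $k>j$. Outside $U_j$ all these functions coincide. Therefore $H^k$ and $\nabla H^k$ converge uniformly, and the limit $H$ is $C^1$. By (10), $\nabla H$ is positive definite outside $U$. On $U$ we have

$$H=(F(x),0),\qquad \nabla H=\operatorname{diag}(\beta I,0).$$

Thus $H$ is monotone. Suppose that $\Delta u^T\Delta H=0$ for two distinct points. Then the segment joining them lies in $U$, and $\Delta x=0$. This is impossible because $U$ is a graph. So $H$ is a strictly monotone lift of $F$.

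*Step 5: gradients.* If $F=\nabla f$, then $G=\nabla g$ for

$$g(y)=\max_x\{f(x)-\tfrac\beta2\|x-y\|^2\}.$$

The corresponding mollifications satisfy $g_j-g=O(a_j^2\lambda_j^2)$, since the densities are even. We have $M_j=\nabla m_j$ and $M_j'=\nabla m_j'$, where

$$m_j(x,v)=\tfrac\beta2\|v-Ex\|^2+g_j(E^Tv),\qquad m_j'(x,v)=m_{j+1}(x,T_j(v)).$$

By (6), $\nabla_vm_{j+1}=O(\lambda_j)$ on $\{\rho\le3\lambda_j\}$. Hence $m_j'-m_j=O(a_j\lambda_j^2)$ on $\{\rho\le2\lambda_j\}$.

Replace (9) by $N_j=\nabla[m_j+\kappa_j(m_j'-m_j)]$. This adds the term $(m_j'-m_j)\nabla\kappa_j$, which is $O(a_j\lambda_j)$ and has derivative $O(a_j)$. All estimates remain valid, and all Jacobians are now symmetric. So $H=\nabla h$. The convex function $\min_zh(\cdot,z)$ has the subgradient $F(x)$ at every $x$. It therefore equals $f$ after a constant is added to $h$. Q.E.D.

**COROLLARY 3.1.** *Let $F$ be locally Lipschitzian near a compact convex set $X$, and let all $V\in\partial F(x)$, $x\in X$, be positive definite. Then $F$ has a smooth, strictly monotone lift on a neighbourhood of $X$, with $C=R^{2n}$.*

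*Proof.* By Proposition 2.1, $S=\mathrm{id}-tF$ is a contraction near $X$ for small $t>0$. Extend $S$ to a contraction of $R^n$ by Kirszbraun's theorem, and apply Theorem 3.1 to $(\mathrm{id}-S)/t$. Q.E.D.

*Remark 3.1.* The degeneracy of $H$ on $U$ cannot be avoided in general. If $\nabla_zH_2$ is nonsingular at $(x,z(x))$, then $F$ is smooth near $x$ by the implicit function theorem. A strongly monotone smooth lift of a nonsmooth function must therefore use sign constraints.

## 4. MAX–MIN REPRESENTATION OF PIECEWISE SMOOTH FUNCTIONS

A continuous selection is known to be a max–min of its own pieces when they are affine, and locally when their gradients are affinely independent [3, 15]. In general this fails: $\max(x,0)^2$ is not a max–min of $0$ and $x^2$. The next lemma shows that the failure is of higher order, which will allow us to repair it by changing the pieces.

**LEMMA 4.1.** *Let $f$ be a continuous selection of real $C^1$ functions $f_1,\dots,f_m$ on a ball $B$. Let $\omega$ be a nondecreasing modulus of continuity of all $\nabla f_k$ on $B$, and let $I(x)=\{k:f_k(x)\ge f(x)\}$. Then, for all $x,y\in B$,*

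$$\min_{k\in I(x)}f_k(y)\le f(y)+m\,\omega(\|y-x\|)\,\|y-x\|.$$

*Proof.* Put $\eta=\omega(\|y-x\|)\|y-x\|$ and $x_t=x+t(y-x)$. Call $k$ *active* at $t$ if $f_k(x_t)=f(x_t)$. For $0<t\le1$ let

$$\sigma(t)=\frac{f(x_t)-f(x)}t,\qquad\sigma_k(t)=\frac{f_k(x)-f(x)}t+\frac{f_k(x_t)-f_k(x)}t .$$

Then $\sigma(t)=\sigma_k(t)$ when $k$ is active at $t$. By the mean-value theorem, the last quotient varies by at most $\eta$ on $(0,1]$. Hence, for $0<t\le t'\le1$,

$$\sigma_k(t)\ge\sigma_k(t')-\eta\quad(k\in I(x)),\qquad\sigma_k(t')\ge\sigma_k(t)-\eta\quad(k\notin I(x)).$$

For small $t$, all active indices belong to $I(x)$. Let $t_0>0$ be the last time at which some $k\in I(x)$ is active. For this $k$ we have $\sigma(t_0)\ge\sigma_k(1)-\eta$.

Suppose that $t_i<1$ has been defined. Some index is active along a sequence of times decreasing strictly to $t_i$, and hence also at $t_i$. This index is not in $I(x)$. Let $t_{i+1}>t_i$ be the last time at which it is active. Then $\sigma(t_{i+1})\ge\sigma(t_i)-\eta$.

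No index is used twice, so we reach $t=1$ in at most $m-1$ steps. Thus $\sigma(1)\ge\sigma_k(1)-m\eta$, that is, $f_k(y)\le f(y)+m\eta$. Q.E.D.

**THEOREM 4.1.** *Let a real function $f$ be $PC^1$ and $\theta$-Lipschitzian on a neighbourhood of a compact set $X$, and let $\theta'>\theta$. Then there are finitely many $C^1$ functions $g_{ij}$ on $R^n$, with $\|\nabla g_{ij}\|\le\theta'$ everywhere, such that*

$$f=\max_i\min_jg_{ij}\qquad\text{on }X.$$

*If $f$ is $PC^{1,1}$, the $g_{ij}$ can be chosen $C^{1,1}$.*

*Proof.* Extend $f$ from the neighbourhood to a $\theta$-Lipschitzian function on $R^n$. Let $\varepsilon=(\theta'-\theta)/2$, and fix $x_0\in X$.

Near $x_0$, the interiors of the sets $\{f=f_k\}$ have dense union, so their closures cover a neighbourhood of $x_0$. We may therefore keep only those pieces for which this closure contains $x_0$. They satisfy $\|\nabla f_k(x_0)\|\le\theta$. Fix a concave, nondecreasing modulus of continuity $\omega$ of their gradients near $x_0$, and take it linear in the $PC^{1,1}$ case. Let $B$ be the closed ball with centre $x_0$ and a small radius $2\delta$.

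For each set $I$ which occurs as $I(x)$ with $x\in B$, let $A_I$ be the closure of $\{x\in B:I(x)=I\}$. Let $d_I$ be the distance to $A_I$, take $r_I$ from Proposition 2.2, and put

$$e_I(y)=2m\int_0^{r_I(y)}\omega(t)\,dt .$$

This function is $C^1$, it vanishes on $A_I$, and $\|\nabla e_I\|\le2mc\,\omega(cd_I)$. If $\omega$ is linear, its Hessian is bounded outside $A_I$, so that $e_I$ is $C^{1,1}$. By concavity, $e_I\ge m\,\omega(d_I)d_I$.

Lemma 4.1 now gives $\min_{k\in I}(f_k-e_I)\le f$ on $B$. Equality holds at every $x$ with $I(x)=I$. Hence

$$f=\max_I\min_{k\in I}(f_k-e_I)\qquad\text{on }B.$$

For small $\delta$, all functions $f_k-e_I$ have gradients of norm at most $\theta'$ on $B$.

Let $\pi:R^n\to B$ be a $C^\infty$ nonexpansive radial map which is the identity for $\|x-x_0\|\le\delta$. Let $b$ be a sufficiently fine mollification of $f+\varepsilon(\delta/2-\|\cdot-x_0\|)$. Then $\|\nabla b\|\le\theta'$, $b>f$ near $x_0$, and $b\le f$ for $\|x-x_0\|\ge\delta$. Each function

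$$\min\{b,\ (f_k-e_I)\circ\pi\ :\ k\in I\}$$

is at most $f$ on $R^n$, and the maximum of these functions over $I$ equals $f$ near $x_0$. Finitely many such neighbourhoods cover $X$, and we take the maximum over all of them. Q.E.D.

## 5. STRONGLY MONOTONE LIFTS

Theorem 4.1 concerns real functions, whereas monotonicity couples the components of $F$. We shall apply it in many directions at once. The resulting formulas are consistent only on a nonconvex set, so we first construct affine lifts on such sets. The last step of the next proof is modelled on the "lurking isometry" argument of operator theory [1].

**LEMMA 5.1.** *Let $Y\subset R^d$ be a finite union of polytopes, and let $M:Y\to R^d$ be piecewise affine and strongly monotone. Then $M$ has an affine, strongly monotone lift on $Y$.*

*Proof.* Let $2\alpha$ be a modulus of $M$.

*Step 1.* We construct a piecewise affine map $\varphi$ on $Y$ such that

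$$\|\Delta\varphi\|^2\le\Delta u^T\Delta M-\alpha\|\Delta u\|^2\tag{12}$$

for all pairs of points of $Y$, with equality within each simplex of some triangulation.

Triangulate $Y$ so that $M$ is affine on each simplex. Using barycentric coordinates, identify $Y$ with a subcomplex of a standard simplex. At points $p,q\in Y$, the right side of (12) equals $Q(p-q)$, where $Q$ is a quadratic form on the vectors with coordinate sum zero. We have $Q(p-q)>0$ for distinct $p,q\in Y$. In particular, $Q$ gives each simplex a Euclidean metric. Let $b$ be the symmetric bilinear form of $Q$, and write $|e|=Q(e)^{1/2}$ for $e$ parallel to a simplex.

Consider simplices $\sigma,\tau$ whose intersection $\eta$ is a nonempty proper face of both. Place the origin at a vertex of $\eta$. For $p\in\sigma$ write $p=p'+p''$, where $p'\in\operatorname{span}\eta$ and $p''$ is $b$-orthogonal to $\eta$. Decompose $q\in\tau$ in the same way. Then

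$$Q(p-q)=|p'-q'|^2+|p''|^2+|q''|^2-2b(p'',q'').\tag{13}$$

Let $e$ and $\bar e$ be unit vectors in the polyhedral cones generated by the $p''$ and the $q''$, respectively. If $o$ is a relative interior point of $\eta$ and $t>0$ is small, then $o+te\in\sigma$ and $o+t\bar e\in\tau$ are distinct. So $Q(e-\bar e)>0$, that is, $b(e,\bar e)<1$. By compactness there is $\vartheta\in(0,1)$ with

$$b(p'',q'')\le\vartheta^3|p''|\,|q''|.\tag{14}$$

Divide the first of these cones into narrow polyhedral cones and take their preimages in $\sigma$. This covers $\sigma$ by finitely many polytopes $\sigma'\supseteq\eta$, each having a unit vector $e$, orthogonal to $\eta$, with $b(p,e)\ge\vartheta|p''|$ on $\sigma'$. Cover $\tau$ likewise by polytopes $\tau'$ with vectors $\bar e$.

For each pair $\sigma',\tau'$, define an inner product on $\operatorname{span}\sigma+\operatorname{span}\tau$ which agrees with $b$ on each summand and satisfies

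$$\langle p,q\rangle=b(p',q')+\vartheta\,b(p,e)\,b(q,\bar e).$$

It is well defined because the summands meet in $\operatorname{span}\eta$, and it is positive definite because $\vartheta<1$. By (13) and (14),

$$\langle p-q,p-q\rangle\le Q(p-q),\qquad p\in\sigma',\ q\in\tau'.\tag{15}$$

Attach to $Y$, along $\sigma'\cup\tau'$, a copy of the polytope $\operatorname{conv}(\sigma'\cup\tau')$ with this metric. Concretely, consider the total barycentric weight of the vertices of $\sigma$ outside $\eta$, and the corresponding weight for $\tau$. The minimum of the two is piecewise affine on the polytope and vanishes exactly on $\sigma'\cup\tau'$. We take its graph in a new coordinate.

After doing this for all choices of $\sigma,\tau,\sigma',\tau'$, we have a finite union of polytopes with compatible Euclidean metrics. Triangulate it so that each of these polytopes is a subcomplex, and apply Proposition 2.3.

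The map $\varphi$ obtained preserves the lengths of segments. So it is nonexpansive on each simplex of $Y$ and on each attached polytope. By (15), it satisfies (12) for points in intersecting simplices. For points in disjoint simplices, the right side of (12) is bounded away from zero, so (12) holds if $\varepsilon$ in Proposition 2.3 is small. Equality holds on each simplex of the subdivision.

*Step 2.* Let $u_1,\dots,u_k$ be the vertices of this subdivision of $Y$, and let $z(u)\in R^k_+$ be the barycentric coordinates of $u$. For $z$ with coordinate sum zero, put

$$\kappa(z)=\Big(\sum z_iu_i\Big)^T\Big(\sum z_iM(u_i)\Big)-\alpha\Big\|\sum z_iu_i\Big\|^2-\Big\|\sum z_i\varphi(u_i)\Big\|^2 .$$

Let $N_{ij}=\frac12\kappa(e_i-e_j)$, where the $e_i$ are the coordinate vectors. Expanding, we obtain

$$\kappa(z)+z^TNz=0\qquad\text{whenever }\textstyle\sum z_i=0.\tag{16}$$

By Step 1, $N_{ij}\ge0$, and $N_{ij}=0$ if $u_i$ and $u_j$ lie in one simplex. Hence $w(u)=Nz(u)$ satisfies $w(u)\ge0$ and $z(u)^Tw(u)=0$.

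Extend $z(\cdot)$ to a piecewise affine function on $R^d$, and write its components as max–mins of affine functions. Since $\max(s,t)=s+\max(t-s,0)$, the vector $z(u)$ is an affine function of $u$ and of finitely many quantities

$$\zeta_i=\max\{\ell_i(u,\zeta_1,\dots,\zeta_{i-1}),0\},$$

where each $\ell_i$ is affine. Let $\ell_i^0$ be the linear part of $\ell_i$. Choose $t_1,t_2,\ldots>0$ successively so small that

$$\alpha\|u\|^2+\sum_it_i\zeta_i(\zeta_i-\ell_i^0(u,\zeta))\tag{17}$$

is a positive definite form in $(u,\zeta)$. This is possible because the $i$th term equals $t_i(\zeta_i-\ell_i^0/2)^2-t_i(\ell_i^0)^2/4$, and $\ell_i^0$ involves only earlier variables. Put $\nu_i=t_i(\zeta_i-\ell_i)$. Then $\zeta(u)$ and $\nu(u)$ are nonnegative and complementary.

*Step 3.* Let $\mathcal L$ be the linear span of the differences of the vectors

$$(u,z(u),\zeta(u);\ M(u),w(u),\nu(u)),\qquad u\in Y.\tag{18}$$

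Affine relations among the components of (18) give linear relations on $\mathcal L$. So an element $(u,z,\zeta;p,w,\nu)$ of $\mathcal L$ is determined by $(u,\zeta)$. By (16), the number $u^Tp+z^Tw+\zeta^T\nu$ is at least (17). It is therefore positive for every nonzero element of $\mathcal L$.

It follows that $\mathcal L$ is the graph of a linear map $B_0$, defined on a subspace, with $v^TB_0v>0$ for $v\ne0$. Let $\Pi$ be the orthogonal projector onto this subspace. For large $\gamma$, the matrix $B=B_0\Pi+\gamma(I-\Pi)$ is positive definite. Take the affine function with matrix $B$ whose graph contains one of the vectors (18). Its graph contains all of them, so it is a lift of $M$ with nonnegative variables $(z,\zeta)$. Q.E.D.

The next lemma writes a smooth function as a piecewise affine function plus a remainder. The remainder is nonsmooth, but it is a smooth function, with small derivative, of a nonexpansive piecewise affine map.

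**LEMMA 5.2.** *Let $g:R^n\to R^e$ be $C^1$, let $X$ be compact, and let $\varepsilon>0$. Then*

$$g=P+R\circ\Lambda\qquad\text{on }X,$$

*where $P$ and $\Lambda$ are piecewise affine, $\Lambda$ is nonexpansive, and $R$ is a $C^1$ function on a Euclidean space with $\|\nabla R\|\le\varepsilon$. The derivative $\nabla R$ is uniformly continuous, and it is Lipschitzian if $g$ is $C^{1,1}$.*

*Proof.* Here constants in $O(\cdot)$ depend only on $n$ and $e$. Consider those cubes $Q_c=c+[-\delta,\delta]^n$, $c\in\delta\mathbb Z^n$, which meet $X$. Choose $\delta$ so small that $\|\nabla g-\nabla g(c)\|\le\varepsilon$ on each of them. Let $\chi_c\ge0$ be $C^\infty$ functions, supported in $Q_c$ and bounded by 1, with $\sum\chi_c=1$ on $X$ and $\nabla\chi_c=O(1/\delta)$.

Interpolation on a sufficiently fine uniform triangulation gives a piecewise affine $P$ such that, on each $Q_c$, the function $g-P$ is $\varepsilon$-Lipschitzian and bounded by $\varepsilon\delta$.

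By scaling one fixed map, choose piecewise affine maps $\pi_c:R^n\to Q_c$, with Lipschitz constants $O(1)$, which are the identity on $Q_c$ and equal $c$ outside the concentric cube of twice the size. Put

$$y_c(x)=\varepsilon^{-1}[P(\pi_c(x))-\nabla g(c)\pi_c(x)],\qquad\Lambda(x)=(x,(y_c(x))_c).$$

Each $y_c$ has Lipschitz constant $O(1)$, and near any point only $O(1)$ of them are nonconstant. So $\Lambda$ has Lipschitz constant $O(1)$.

Let $\tau:R^e\to R^e$ be a $C^\infty$ function with compact support such that $\tau(s)=s$ for $\|s\|\le\varepsilon\delta$, $\tau=O(\varepsilon\delta)$, and $\nabla\tau=O(1)$. Define

$$R(x,y)=\sum_c\chi_c(x)\,\tau\big(g(x)-\nabla g(c)x-\varepsilon y_c\big).$$

If $\chi_c(x)\neq0$ and $y_c=y_c(x)$, the argument of $\tau$ is $g(x)-P(x)$. Thus $R\circ\Lambda=g-P$ on $X$. Each term of $R$ has derivative $O(\varepsilon)$, and only $O(1)$ terms contribute at any point. The assertions on the continuity of $\nabla R$ follow from the formula. It remains to rescale $\Lambda$ and to start with a smaller $\varepsilon$. Q.E.D.

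**THEOREM 5.1.** *Let $X\subset R^n$ be nonempty, compact, and convex, and let $F$ be continuous near $X$. The following statements are equivalent:*

(a) *$F$ has a smooth, strongly monotone lift $H$ on a neighbourhood of $X$;*

(b) *$F$ is $PC^1$ near $X$, and all $V\in\partial F(x)$, $x\in X$, are positive definite.*

*In this case $\nabla H$ can be chosen bounded and uniformly continuous. If $F$ is $PC^{1,1}$, it can also be chosen Lipschitzian.*

*Proof.* (a) ⇒ (b). Let $J$ be a set of indices of sign-constrained variables. Set $z_i=0$ for $i\in J$, and consider the equations $H_{2,i}(x,z)=0$ for all other $i$. They are strongly monotone in the remaining variables. So they have a unique solution $z^J(x)$, which is $C^1$ by the implicit function theorem. Each $z(x)$ equals some $z^J(x)$. Hence $F$ is a continuous selection of the functions $H_1(x,z^J(x))$.

At two points of the form $(x,z(x))$ we have $\Delta z^T\Delta H_2\le0$, and so $\Delta x^T\Delta F\ge(\Delta x,\Delta z)^T\Delta H$. Thus $F$ is strongly monotone near $X$, and Proposition 2.1 applies.

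(b) ⇒ (a). By Proposition 2.1, $F$ is Lipschitzian and strongly monotone on a convex open neighbourhood of $X$. Replace $X$ by a polytope in this neighbourhood which contains $X$ in its interior. After multiplying $F$ by a small positive number, we may assume that $S=\mathrm{id}-F$ is $\theta$-Lipschitzian near $X$ with $\theta<1$.

Fix $\theta<\theta_1<\theta_2<\theta_3<1$ and a finite set $\Xi$ of unit vectors such that

$$\max_{\xi\in\Xi}\xi^Tp\ge\theta_3\|p\|,\qquad\forall p\in R^n.\tag{19}$$

By Theorem 4.1, on $X$ we have

$$\xi^TS=\max_i\min_jg_{\xi ij},\qquad\|\nabla g_{\xi ij}\|\le\theta_1,\qquad\xi\in\Xi.$$

Collect all the $g_{\xi ij}$ into one vector function $g$. Apply Lemma 5.2 to $g$, with a number $\varepsilon\le\theta_2-\theta_1$ to be fixed below. Each component of $P=g-R\circ\Lambda$ is $\theta_2$-Lipschitzian on $X$. So the piecewise affine functions

$$A_\xi(x,s)=\max_i\min_j\,(P_{\xi ij}(x)+s_{\xi ij})$$

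satisfy $|\Delta A_\xi|\le\theta_2\|\Delta x\|+\|\Delta s\|$ for $x\in X$ and all $s$.

Let $D$ be a box containing $R(\Lambda(X))$. Let $Y$ be the set of all $u=(x,s,y)$ with $x\in X$, $s\in D$, and $y=\Lambda(x)$, for which the linear system

$$\xi^Tp=A_\xi(x,s),\qquad\xi\in\Xi,$$

has a solution $p$. Then $Y$ is a finite union of polytopes. By (19), the solution $p=p(u)$ is unique, it is piecewise affine on $Y$, and

$$\theta_3\|\Delta p\|\le\theta_2\|\Delta x\|+\|\Delta s\|.$$

Define $M(u)=(x-p(u),\gamma s,0)$ on $Y$. Then

$$\Delta u^T\Delta M\ge(1-\theta_2/\theta_3)\|\Delta x\|^2-\theta_3^{-1}\|\Delta x\|\,\|\Delta s\|+\gamma\|\Delta s\|^2,$$

and $\|\Delta y\|\le\|\Delta x\|$. Hence there are $\gamma,\mu>0$, depending only on $\theta_2$ and $\theta_3$, for which $M$ is strongly monotone with modulus $2\mu$. Since they do not depend on $\varepsilon$, we may take $\varepsilon\le\mu/\gamma$.

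By Lemma 5.1, $M-\mu\,\mathrm{id}$ has an affine, strongly monotone lift $H^0(u,z)$ on $Y$. Put

$$H(x,s,y,z)=H^0(x,s,y,z)+(\mu x,\ \mu s-\gamma R(y),\ \mu y,\ 0).$$

The added term is monotone, because $\gamma\|\nabla R\|\le\mu$. So $H$ is strongly monotone. By Theorem 4.1 and Lemma 5.2, it has the stated smoothness.

Finally, let $x\in X$, $y=\Lambda(x)$, and $s=R(y)$. Then $P(x)+s=g(x)$, so that $A_\xi(x,s)=\xi^TS(x)$ for all $\xi\in\Xi$. Thus $u=(x,s,y)$ lies in $Y$, and $p(u)=S(x)$. Let $z$ be the auxiliary vector of the lift $H^0$ at $u$. Then

$$H(x,s,y,z)=(F(x),0,0,w),\qquad z\ge0,\quad w\ge0,\quad z^Tw=0.$$

Hence $H$ is a lift of $F$ on $X$, with free variables $(s,y)$ and nonnegative variables $z$. Q.E.D.

## 6. CONVERGENCE OF NEWTON'S METHOD

Let $F$ satisfy (b) of Theorem 5.1, and let $H$ be the lift constructed there. Write $u$ for the vector of all variables of $H$. Newton's method [7] takes $u_{k+1}$ to be the solution of

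$$\mathrm{VI}\big(K\times C,\ H(u_k)-(q,0)+\nabla H(u_k)(\cdot-u_k)\big).\tag{20}$$

**COROLLARY 6.1.** *There is $\delta>0$ with the following property. Let $K\subseteq X$ be nonempty, closed, and convex, let $q\in R^n$, and let $x^*$ solve* VI$(K,F-q)$. *If $x_0\in X$, $\|x_0-x^*\|\le\delta$, and $u_0=(x_0,z(x_0))$, then the iterates* (20) *converge superlinearly to $u^*=(x^*,z(x^*))$. If $F$ is $PC^{1,1}$, then*

$$\|u_{k+1}-u^*\|\le c\|u_k-u^*\|^2,$$

*where $c$ is independent of $K$ and $q$.*

*Proof.* Let $\mu$ be a modulus of $H$, and let $\omega$ be a nondecreasing modulus of continuity of $\nabla H$. Problem (20) is strongly monotone, so it has a unique solution. By (1), $u^*$ solves the lifted problem. As in the proof of [6, Theorem 4.1], adding the inequalities satisfied by $u^*$ and $u_{k+1}$ gives

$$\mu\|u_{k+1}-u^*\|\le\|H(u_k)-H(u^*)-\nabla H(u_k)(u_k-u^*)\|\le\omega(\|u_k-u^*\|)\,\|u_k-u^*\|.$$

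The function $z(\cdot)$ is Lipschitzian, since $H$ is Lipschitzian and strongly monotone. Neither its constant, nor $\mu$, nor $\omega$ depends on $K$ or $q$. In the $PC^{1,1}$ case $\omega$ can be taken linear. Q.E.D.

*Remark 6.1.* Algorithm 1 of [6], which linearizes $F$ itself, has no such uniform radius. Let

$$F(x)=\big(x_1+3\operatorname{mid}(-|x_2|,x_1,|x_2|),\ 3x_2\big),\qquad K=[-1,1]\times\{t\},$$

where mid denotes the median and $0<t<1/3$. All generalized Jacobians of $F$ are positive definite, and the solution is $(0,t)$. The algorithm alternates between $(3t,t)$ and $(-3t,t)$, however small $t$ is.

*Remark 6.2.* In [6, Remark 4.1] it was suggested that positive definiteness might be weakened to positive semidefiniteness together with nonsingularity. Over general polyhedra this is not enough. The function $(x,y)\mapsto(x^3+y,-x)$ has both properties everywhere, but over $R\times\{0\}$ Newton's method gives $x_{k+1}=2x_k/3$. This is the reason for seeking lifts which remain strongly monotone.

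*Remark 6.3.* Theorems 3.1 and 5.1 are existence results, and we do not claim that the lifts can be computed efficiently. The number of variables needed in Theorem 5.1 remains open, as does the existence of smooth monotone lifts for functions which are merely monotone.

## REFERENCES

1. J. Agler and J. E. McCarthy, "Pick Interpolation and Hilbert Function Spaces," Amer. Math. Soc., Providence, RI, 2002.
2. A. V. Akopyan, PL-analogue of Nash–Kuiper theorem, preprint, 2007. [In Russian]
3. S. G. Bartels, L. Kuntz, and S. Scholtes, Continuous selections of linear functions and nonsmooth critical point theory, *Nonlinear Anal.* **24** (1995), 385–407.
4. B. C. Eaves and C. E. Lemke, Equivalence of LCP and PLS, *Math. Oper. Res.* **6** (1981), 475–484.
5. A. Griewank, J.-U. Bernt, M. Radons, and T. Streubel, Solving piecewise linear systems in abs-normal form, *Linear Algebra Appl.* **471** (2015), 500–530.
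6. H. Jiang and L. Qi, Local uniqueness and convergence of iterative methods for nonsmooth variational inequalities, *J. Math. Anal. Appl.* **196** (1995), 314–331.
7. N. H. Josephy, "Newton's Method for Generalized Equations," Technical Report 1965, Mathematics Research Center, University of Wisconsin, Madison, 1979.
8. A. Juditsky and A. Nemirovski, Solving variational inequalities with monotone operators on domains given by linear minimization oracles, *Math. Programming* **156** (2016), 221–256.
9. C. O. Kiselman, How smooth is the shadow of a smooth convex body?, *J. London Math. Soc. (2)* **33** (1986), 101–109.
10. S. Krat, "Approximation Problems in Length Geometry," Ph.D. thesis, Pennsylvania State University, 2005.
11. B. Minemyer, Isometric embeddings of polyhedra into Euclidean space, *J. Topol. Anal.* **7** (2015), 677–692; numbering as in arXiv:1211.0586.
12. D. Murari, T. Furuya, and C.-B. Schönlieb, Universal approximation by 1-Lipschitz networks: The vector-valued case, arXiv:2612.03560, 2026.
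13. J. Nash, $C^1$ isometric imbeddings, *Ann. of Math.* **60** (1954), 383–396.
14. M. Revay, R. Wang, and I. R. Manchester, Lipschitz-bounded equilibrium networks, arXiv:2010.01732, 2020.
15. S. Scholtes, "Introduction to Piecewise Differentiable Equations," Springer, New York, 2012.
16. E. M. Stein, "Singular Integrals and Differentiability Properties of Functions," Princeton Univ. Press, Princeton, NJ, 1970.
17. H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* **1** (1935), 514–517.
18. V. A. Zalgaller, Isometric imbedding of polyhedra, *Dokl. Akad. Nauk SSSR* **123** (1958), 599–601. [In Russian]
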